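# HOW MANY DEMONSTRATIONS DOES QUANTILIZATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $q$-quantilizer incurs at most $1/q$ times its demonstrator's expected loss, however severe the losses omitted from its proxy reward. This guarantee belongs to an ideal agent that knows the demonstration distribution. An agent trained on finitely many episodes meets new situations, where a small error can cause unbounded loss. This paper determines when the guarantee can be learned, and how quickly, for every space of losses that accumulate over an episode. The agent may halt and has a model of its environment. The demonstrator is arbitrary, and no bound is placed on the losses, their moments, or the horizon. One dimension determines the minimax rate up to logarithmic factors in the accuracy, and one learner attains this rate for every space. When losses come from unknown hazards of unknown severity, the number of demonstrations is governed by the star number for one-step tasks and by the eluder dimension for tasks of unlimited length. Finite VC dimension is not enough: for half-plane hazards, no number of demonstrations suffices.

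## 1 INTRODUCTION

A designer who writes down a proxy reward usually knows something about what it leaves out, but rarely knows how bad the omission could be. For example:

- Damage may be linear in a few measured quantities, with weights of unknown size.
- A robot may cause harm at every moment that it exceeds some unknown speed.
- A process may become dangerous whenever an unknown combination of temperature and pressure crosses a threshold.

Quantilization (Taylor, 2016) treats all of these cases alike. It maximizes the proxy while making no behaviour more than $1/q$ times as likely as it is under a demonstrator. Any nonnegative loss is then inflated by at most $1/q$.

Carey (2019) formulated this as a robust reward problem, and tested it by cloning the best human episodes. He identified two gaps between the theorem and the experiment. The agent sees only a sample of demonstrations, and its policy only approximates the quantilizer. These gaps matter because the losses are unbounded. A policy can be arbitrarily close to the quantilizer in total variation and still have no guarantee.

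This paper asks how many demonstrations are needed to recover the guarantee to within $\varepsilon$, and answers the question for every space of accumulating losses. The three examples turn out to behave differently. Up to logarithmic factors, the first needs $p/(q\varepsilon^2)$ demonstrations for $p$ quantities, at any horizon. The second needs $(\log H)/(q\varepsilon^2)$ for episodes of length $H$. The third cannot be learned even when episodes have one step.

Section 2 gives the learner, a matching lower bound, and extensions to approximate policies and models. Section 3 evaluates the rate for concrete loss spaces. Section 4 discusses earlier work and Section 5 concludes. Proofs are in Appendix A.

## 2 Learned Quantilization and its Theoretical Analysis

### 2.1 Setting and Goal

Write $S[g]$ for the expectation of $g$ under $S$, and $x\wedge y$ for $\min(x,y)$. The letters $C,c$ denote positive absolute constants, which may change between lines.

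Fix a prefix-closed set of finite strings of *labels*, and call its members *records*. A label could be a state-action pair or an entire history. A *loss* is a function $f$ from records to $[0,\infty)$ that vanishes on the empty record and never decreases when a record is extended. Fix any set $\mathcal L\ne\{0\}$ of losses with $0\in\mathcal L$.

**Definition 1** (Sequential robust reward problem). *A problem over $\mathcal L$ consists of:*

> *An environment: a finite tree of chance nodes and decision nodes, whose leaves are the episodes $\mathcal A$. Every decision node offers the action "halt", which ends the episode. Every other action carries a label, and the labels along each path form a record.*
>
> *An explicit reward $U:\mathcal A\to[0,1]$, equal to zero on halted episodes.*
>
> *A demonstration distribution $D\in\mathcal S$, where $\mathcal S$ is the set of strategies, meaning distributions over episodes induced by randomized, history-dependent policies.*

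*The implicit reward is $I=-f$ for an unknown $f\in\mathcal L$, evaluated on the episode's record. Performance is $U-f$.*

The set $\mathcal S$ is a polytope. An *ideal $q$-quantilizer*, for $q\in(0,1]$, is a strategy $Q$ attaining

$$V_q=\max\{S[U]:S\in\mathcal S,\ S(a)\le D(a)/q\text{ for all }a\in\mathcal A\}.$$

Without chance nodes, this is Taylor's quantilizer. A quantilizer over policies, as in Carey (2019), induces a feasible $S$, so its explicit reward is at most $V_q$.

The demonstrations are *$k$-adequate* if $D[f]\le k$. In that case $Q[U-f]\ge V_q-k/q$. This is the quantilizer guarantee. Implicit rewards with a nonzero upper bound are handled by adding a constant.

A *learner* knows $\mathcal L$, $q$, $U$ and the environment. It receives $n\ge1$ independent episodes from $D$, with empirical distribution $\hat D$, and returns a strategy $\hat S$. It never observes a loss.

**Definition 2** (Shortfall). *The shortfall of a learner on a problem is*

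$$\sup_{f\in\mathcal L}\Big(V_q-\frac{D[f]}q-\mathbb E\,\hat S[U-f]\Big),$$

*where the expectation is over the demonstrations and the learner's randomness.*

Shortfall at most $\varepsilon$ means that the quantilizer guarantee holds to within $\varepsilon$, for every $k$ and every $k$-adequately demonstrated loss. The expression is affine in $f$, so replacing $\mathcal L$ by its convex hull changes nothing. **From now on $\mathcal L$ is convex.** In particular, $f/M\in\mathcal L$ whenever $f\in\mathcal L$ and $M\ge1$.

Some fallback such as halting is necessary. Suppose that half of all episodes reach a compulsory choice between two actions, and that the action the demonstrator avoids has unbounded loss. With probability $2^{-n}$ the learner has never seen this choice. Its shortfall is therefore infinite for one of the two possible demonstrators.

### 2.2 Learning and performance guarantees

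**Definition 3** (Loss dimension). *For $0<\gamma\le1$, records $\tau_1,\dots,\tau_m$ are $\gamma$-shattered if there are thresholds $t_1,\dots,t_m\in[0,1]$ such that, for every $T\subseteq\{1,\dots,m\}$, some $f_T\in\mathcal L$ satisfies*

$$f_T(\tau_i)\ge t_i+\gamma\quad(i\in T),\qquad f_T(\tau_i)\le t_i-\gamma\quad(i\notin T).$$

*The loss dimension $d(\gamma)$ is the supremum of such $m$. The associated rate is*

$$\rho=\sup_{0<\gamma\le1}\ \gamma\,\min\Big\{1,\sqrt{\frac{d(\gamma)}{qn}}\Big\}\ \in(0,1].$$

This is a fat-shattering dimension in which the thresholds stay on the scale of the explicit reward while the losses are unrestricted. It is computed after taking the convex hull. Section 3 shows that this step can turn a finite dimension into an infinite one.

**Definition 4** (Budgeted quantilizer). *The budgeted quantilizer returns a strategy maximizing*

$$\Phi(S)=\inf_{f\in\mathcal L}\Big(S[U-f]+\frac{\hat D[f]}q\Big).$$

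When severity is unknown, $\mathcal L$ is a cone. The rule then maximizes $S[U]$ subject to $S[f]\le\hat D[f]/q$ for all $f\in\mathcal L$. Its expected loss is at most $k/q$ for every sample size.

The difficulty is to show that these budgets leave room to earn reward. The empirical mean $\hat D[f]$ can be far below $D[f]$ with high probability, and the agent must halt before knowing how an episode will end. The next lemma removes both obstacles. A *halting rule* replaces specified actions of a policy by "halt".

**Lemma 5** (Halting property). *Let a policy induce the strategy $P$. For every loss $f$ and every $M>0$, adding some halting rule gives a strategy $P'$ with*

$$P'[U-f]\ge P[U]-P[f\wedge M]-e^{-M}.$$

**Theorem 6** (Learner guarantee). *For every $\mathcal L$, $n$ and $q\in(0,1]$, the budgeted quantilizer has shortfall at most*

$$C\rho\log^{5/2}(e/\rho)$$

*on every problem over $\mathcal L$.*

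**Theorem 7** (Learner optimality). *For every $\mathcal L$, $n$ and $q\in(0,1/2]$, every learner has shortfall at least*

$$c\rho\big/\sqrt{\log(e/\rho)}$$

*on some problem over $\mathcal L$.*

For $q\le1/2$, the budgeted quantilizer is thus minimax optimal to within a factor $O(\log^3(e/\rho))$, whatever the loss space or horizon. Also, $\rho\to0$ as $n\to\infty$ exactly when every $d(\gamma)$ is finite. Hence **the quantilizer guarantee is learnable, uniformly over problems, if and only if $d(\gamma)<\infty$ for all $\gamma>0$.**

The next result addresses approximation. Part a repairs an imperfect policy, such as a behavioral clone. Part b removes the need for an exact model.

**Theorem 8** (Approximation guarantee). *Let $M=\log(e/\rho)$, and let $\varepsilon_n$ be the bound in Theorem 6.*

- *a. Let $\pi$ be any policy, possibly trained on the same demonstrations, and let $P$ be its strategy. Maximizing $\Phi$ over mixtures of halted versions of $\pi$ gives shortfall at most $\varepsilon_n+2M\,\mathbb E\,\mathrm{TV}(P,Q)$, for any ideal quantilizer $Q$. If $\mathcal L$ is a cone, the expected loss is at most $D[f]/q$ for every $f\in\mathcal L$, regardless of the quality of $\pi$.*
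- *b. Suppose the learner knows the tree but has only approximate chance probabilities, under which every policy's episode distribution is within total variation $\delta$ of the truth. Then some learner has shortfall at most $\varepsilon_n+16\rho^2+7Mn^2\delta$.*

## 3 Examples

### 3.1 Loss spaces

**Theorem 9** (Linear losses). *If $\mathcal L$ lies in a vector space of dimension $p$, then $d(\gamma)\le p$ for all $\gamma$, and so $\rho\le\sqrt{p/(qn)}$.*

This needs no bound on the features, the weights or the episode length.

For the remaining results, records are strings of at most $H$ labels from a set $Z$, and losses are *additive*: $f(z_1,\dots,z_r)=\sum_t f(z_t)$. For every cone of such losses, the horizon has only a polylogarithmic effect on the dimension.

**Theorem 10** (Additive losses). *Let $\mathcal L$ be a convex cone of additive losses, and write $d_H$ for its loss dimension at horizon $H$. With $d=1+d_1(\gamma/64)$,*

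$$d_H(\gamma)\le C\,d\,\log(2H)\log^2(2dH/\gamma).$$

In Carey's Video Pinball task, the implicit loss charges for time spent in one region, with a weight $\lambda\ge0$. Suppose that both region and weight are unknown. Given a family $\mathcal H$ of subsets of $Z$, called *hazards*, take the additive losses $\lambda\mathbf 1_h$ with $h\in\mathcal H$ and $\lambda\ge0$. Their convex hull consists of the finite sums $\sum_h\lambda_h\mathbf 1_h$ with $\lambda_h\ge0$.

**Definition 11** (Layered star number). *Let $L=1+\lfloor\log_2H\rfloor$. The number $s_H$ is the supremum of the number of triples $(z_i,h_i,\ell_i)\in Z\times\mathcal H\times\{0,\dots,L-1\}$ such that*

$$z_i\in h_i,\qquad z_j\notin h_i\quad\text{whenever }j\ne i\text{ and }\ell_j\ge\ell_i.$$

With one layer, each hazard contains exactly one of the chosen points, so $s_1$ is the star number centered at the empty set. With unlimited layers, each hazard need only avoid the earlier points in some ordering, so $s_\infty$ is the corresponding combinatorial eluder dimension. In general, $s_1\le s_H\le\min(Ls_1,s_\infty)$.

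**Theorem 12** (Hazards of unknown severity). *Let $1\le H\le\infty$ and $s=s_H$. If $s=\infty$, then $d(1/4)=\infty$. Otherwise*

$$d(1/4)\ge\frac{s}{\lceil\log_2(2s)\rceil},\qquad d(\gamma)\le\frac{Cs}{\gamma^2}\log^2\frac{2s}\gamma.$$

*Consequently, for $q\le1/2$ and $\varepsilon$ below an absolute constant, the number of demonstrations necessary and sufficient for shortfall $\varepsilon$ on every problem is*

$$\tilde\Theta\Big(\frac{s_H}{q\varepsilon^2}\Big),$$

*where $\tilde\Theta$ hides only absolute constants and powers of $\log(2s_H/\varepsilon)$.*

### 3.2 Results and Discussion

| **Hazard** | $s_H$ |
|---|---|
| Visiting an unknown subset of $p$ states | $p$ |
| Leaving an unknown linear subspace of $\mathbb R^p$ | $p$ |
| Exceeding an unknown threshold in $\mathbb R$ | $L$ |
| Leaving an unknown axis-aligned box in $\mathbb R^p$ | $2pL$ |
| Entering an unknown half-plane in $\mathbb R^2$ | $\infty$ |

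Table 1: Layered star numbers, with $L=1+\lfloor\log_2H\rfloor$.

In the first two rows, the chosen points must be distinct and linearly independent, respectively. In the next two, a layer holds at most one extreme point per direction, and successive layers can be nested. In the last, each of finitely many points on a circle is cut off by its own half-plane.

For comparison, suppose that $H=1$ and severity is at most one. If $\mathcal H\cup\{\emptyset\}$ has VC dimension $v$, then $d(1/2)\ge v$. The usual Rademacher bound for VC classes also holds for their convex hulls, and gives $d(\gamma)\le Cv/\gamma^2$. So there are three regimes. VC dimension governs bounded severity, the star number governs unbounded severity, and the eluder dimension governs unbounded severity and duration. Half-planes separate the first two regimes, and thresholds separate the last two.

The results also limit how hard a learner can optimize. For hazards, the guarantee can be learned uniformly only when $q$ is at least about $s_H/n$. These are worst-case statements about data. A particular environment may be easier, and no bound on computation is claimed.

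## 4 Related work

Taylor (2016) introduced quantilization. Carey (2019) established which bounds on the implicit reward make it optimal, and raised the two sources of error studied here. Everitt et al. (2017) apply it to corrupted rewards, and Laidlaw et al. (2025) control reward hacking by regularizing occupancy measures toward a reference policy.

The closest algorithm is the game-theoretic apprenticeship learner of Syed & Schapire (2007), which builds on Abbeel & Ng (2004). Definition 4 adapts their maximin objective by inflating the demonstrator's losses by $1/q$. Their analyses assume bounded features or rewards, as do later results on learning constraints (Kim et al., 2023; Lindner et al., 2024) and on learning with a known reward class (Joshi et al., 2025). Such bounds become vacuous as severity grows. The contribution here is to remove this dependence, and to match the resulting rate for every loss space.

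Cohen et al. (2022) let an imitator ask for help, and Goel et al. (2026) let it stop. Both work with a class of candidate demonstrator policies, whereas the demonstrator here is unrestricted. Avoiding all errors by abstaining is studied in selective classification (El-Yaniv & Wiener, 2010).

Fat-shattering characterizes uniform convergence for bounded classes (Alon et al., 1997). Controlling lower tails without concentration is a theme of Mendelson (2015). The star number is due to Hanneke & Yang (2015), and the eluder dimension to Russo & Van Roy (2013); see Li et al. (2022) for its combinatorial form.

Brakensiek & Guruswami (2025) show that these last two parameters, called non-redundancy and chain length, govern unweighted and weighted sparsification. That is the closest mathematical precedent for Theorem 12, whose proof shares their use of union closures and weight layers. The proof also uses sensitivity sampling (Langberg & Schulman, 2010), exponential clocks (Cohen, 1997), and Maurey's sampling argument. The calculation in Lemma 5 is related to randomized ski rental (Karlin et al., 1994).

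## 5 CONCLUSION

The quantilizer guarantee can survive finite data, imperfect cloning and small model errors, even when losses are unbounded. Whether it does depends on the loss dimension, which also fixes the rate up to logarithmic factors. A designer need not know how severe an omitted harm is, but must restrict where it can occur, and more tightly than finite VC dimension requires.

## A PROOFS

Three published bounds are used. Let $\mathcal G$ be a class of $[0,1]$-valued functions, with fat-shattering dimension $\mathrm{fat}(\gamma)$ defined as in Definition 3. On points $a_1,\dots,a_K$, let $N_2(t)$ and $N_\infty(t)$ be its covering numbers at radius $t\in(0,1)$, in the empirical $L_2$ and supremum norms.

**(F1)** $\log N_2(t)\le C\,\mathrm{fat}(c_0t)\log(2/t)$, for an absolute constant $c_0\in(0,1]$ (Mendelson & Vershynin, 2003).

**(F2)** For independent uniform signs $\sigma_i$ and $0<\alpha<1$, Dudley's bound (in the form of Srebro et al., 2010) gives

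$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^K\sigma_ig(a_i)\le4\alpha K+12\sqrt K\int_\alpha^1\sqrt{\log N_2(t)}\,dt.$$

**(F3)** $\log N_\infty(t)\le C(1+\mathrm{fat}(t/4))\log^2(2K/t)$ (Alon et al., 1997; Anthony & Bartlett, 1999, Chapter 12).

***Proof of Lemma 5.*** For $x\ge0$, let $P_x$ follow the policy, but halt instead of taking any action that would raise the accumulated loss above $x$. Put $A(x)=P[f\wedge x]$. This function is continuous and piecewise linear, with right derivative $A'(x)=P(f>x)$.

Couple $P_x$ with $P$. The halted episode has loss at most $f\wedge x$, and it differs from the original only when $f>x$. Hence

$$P_x[U-f]\ge P[U]-A(x)-A'(x).$$

Let $v=\inf_{x\ge0}(A(x)+A'(x))$. Taking $x=0$ shows that $v\le1$. There are finitely many distinct $P_x$, so one of them has performance at least $P[U]-v$. Finally, integrating $(e^xA(x))'\ge ve^x$ over $[0,M]$ gives $A(M)\ge v(1-e^{-M})\ge v-e^{-M}$. □

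***Proof of Theorem 6.*** Fix an ideal quantilizer $Q$, and set

$$M=\log(e/\rho)\ge1,\qquad \xi=\sup_{f\in\mathcal L}\big(Q[f\wedge M]-\hat D[f]/q\big).$$

The function $\Phi$ is upper semicontinuous on $\mathcal S$, so it has a maximizer. Its maximum lies in $[0,1]$, because immediate halting is available and $0\in\mathcal L$. The expression defining $\Phi$ is affine in each of $S$ and $f$, both sets are convex, and $\mathcal S$ is compact. The minimax theorem and Lemma 5 therefore give

$$\Phi(\hat S)=\inf_{f\in\mathcal L}\max_{S\in\mathcal S}\big(S[U-f]+\hat D[f]/q\big)\ge V_q-\xi-e^{-M}.\tag{1}$$

For each fixed $f$, we have $\hat S[U-f]\ge\Phi(\hat S)-\hat D[f]/q$ and $\mathbb E\hat D[f]=D[f]$. So the shortfall is at most $\mathbb E\xi+e^{-M}$, and it remains to bound $\mathbb E\xi$.

Let $\mathcal G=\{f\wedge1:f\in\mathcal L\}$. Since $f/M\in\mathcal L$ and $f\ge f\wedge M$,

$$\xi\le M\sup_{g\in\mathcal G}\big(Q[g]-\hat D[g]/q\big).$$

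For the analysis, *keep* each demonstration $a$ independently with probability $qQ(a)/D(a)\le1$. The number kept is $K\sim\mathrm{Bin}(n,q)$. Given $K$, the kept episodes $a_1,\dots,a_K$ are independent draws from $Q$. Since $g\ge0$,

$$\frac{\hat D[g]}q\ge\frac1{qn}\sum_{i=1}^Kg(a_i).$$

The right side has mean $Q[g]$, and is a sum of $n$ independent terms, one for each demonstration. Symmetrization yields

$$\mathbb E\xi\le\frac{2M}{qn}\,\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^K\sigma_ig(a_i).\tag{2}$$

If $\mathcal G$ shatters a set at margin $\gamma$, then so does $\mathcal L$. Indeed, a value $f\wedge1\le t_i-\gamma<1$ equals $f$, and removing the truncation only increases the other values. Thus $\mathrm{fat}(\gamma)\le d(\gamma)$. The definition of $\rho$ also gives

$$d(\gamma)\le qn\rho^2/\gamma^2\qquad\text{for }\gamma>\rho.$$

Take $\alpha=\rho/c_0$. If $\alpha\ge1$, the bound $\xi\le M$ suffices. Otherwise (F1) and (F2) bound the expectation in (2), conditional on the kept episodes, by

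$$4\alpha K+C\rho\sqrt{Kqn}\int_\alpha^1\frac{\sqrt{\log(2/t)}}t\,dt\le C\rho K+C\rho\sqrt{Kqn}\,M^{3/2}.$$

Using $\mathbb EK=qn$ and $\mathbb E\sqrt K\le\sqrt{qn}$ gives $\mathbb E\xi\le C\rho M^{5/2}$. Also $e^{-M}=\rho/e$. □

***Proof of Theorem 7.*** Choose $\gamma$ and a finite $\gamma$-shattered set $\tau_1,\dots,\tau_m$, with thresholds $t_i$, such that

$$\gamma u\ge\rho/2,\qquad\text{where }u=\min\{1,\sqrt{m/(qn)}\}.$$

*The environment.* Chance selects $i\in\{1,\dots,m\}$ uniformly. The agent then faces a corridor of actions spelling out $\tau_i$, and earns $U=t_i$ for completing it.

For $p\in[0,1]^m$, let $D_p$ complete corridor $i$ with probability $qp_i$, and otherwise halt at its entrance. The analogous strategy with probabilities $p_i$ is at most $D_p/q$. Hence $V_q\ge\frac1m\sum_ip_it_i$.

Let $\hat x_i\in[0,1]$ be the learned probability of completing corridor $i$, and let $x_i(p)$ be its expectation under demonstrations from $D_p$. Incomplete runs have nonpositive performance. So for every $f\in\mathcal L$, the shortfall is at least

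$$\frac1m\sum_i(p_i-x_i(p))(t_i-f(\tau_i)).$$

Choosing $f=f_T$ with $T=\{i:x_i(p)>p_i\}$ gives

$$\text{shortfall}\ge\frac\gamma m\sum_i|p_i-x_i(p)|.\tag{3}$$

*A lower bound on the bias.* Set $\alpha=2\log(e/u)\ge2$ and $\beta=u/(2\sqrt\alpha)$. Since $u^2\log(e/u)\le1$, we have $\alpha\beta\le1$. Also $\log(1/\beta)=\log(2/u)+\frac12\log\alpha\le\alpha$, so $\beta^{-1/\alpha}\le e$.

Draw $p$ uniformly from $\{1,1-\beta\}^m$. Suppose, for a contradiction, that some $i$ has $\mathbb E_p|p_i-x_i(p)|<\beta/200$. Let $P_0$ and $P_1$ be the joint laws of the other coordinates of $p$, the demonstrations and the learner's randomness, given $p_i=1$ and $p_i=1-\beta$ respectively. Then $y=1-\hat x_i\in[0,1]$ satisfies

$$P_0[y]\le\beta/100,\qquad P_1[y]\ge0.99\beta.$$

The likelihood ratio of one demonstration is $1+X$. Under $P_0$, the variable $X$ equals $-\beta$ with probability $q/m$, equals $q\beta/(1-q)$ with probability $(1-q)/m$, and is otherwise zero. As $q\le1/2$, it satisfies $\mathbb EX=0$, $|X|\le\beta$ and $\mathbb EX^2\le2q\beta^2/m$. Since $|\alpha X|\le1$,

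$$(1+X)^\alpha\le e^{\alpha X}\le1+\alpha X+\alpha^2X^2.$$

The full likelihood ratio $\Lambda=dP_1/dP_0$ therefore obeys

$$P_0[\Lambda^\alpha]^{1/\alpha}\le\exp(2qn\alpha\beta^2/m)\le e^{1/2}.$$

By Hölder's inequality and $0\le y\le1$,

$$P_1[y]\le e^{1/2}(\beta/100)^{1-1/\alpha}\le e^{3/2}\beta/10<\beta/2,$$

which is a contradiction. Averaging (3) over $p$ shows that some $D_p$ gives shortfall at least $\gamma\beta/200=\gamma u/(400\sqrt\alpha)$. The result follows because $u\ge\gamma u\ge\rho/2$. □

***Proof of Theorem 8.*** Keep $Q$ and $\xi$ as in the proof of Theorem 6, so that $\mathbb E\xi+e^{-M}\le\varepsilon_n$.

a) Mixtures of halted versions of $\pi$ form a polytope that includes immediate halting. Apply the minimax theorem on this polytope, and apply Lemma 5 to $P$. The function $U-(f\wedge M)$ takes values in $[-M,1]$, so (1) holds with a further error of at most $(1+M)\mathrm{TV}(P,Q)$. This proves the shortfall bound.

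If $\mathcal L$ is a cone, then $\Phi(\hat S)\ge0$ forces $\hat S[f]\le\hat D[f]/q$ for every $f$. Taking expectations proves the second claim.

b) Put $B=2n^2$ and $b(f)=\hat D[f]/q$. Call a record $\tau$ *admissible* if $f(\tau)\le B(1+b(f))$ for all $f\in\mathcal L$. The empty record is admissible, as are prefixes of admissible records.

The learner deletes every action that creates an inadmissible record. It maximizes $\Phi$ in its model over the remaining policies, obtaining a value $\phi\in[0,1]$. It runs the maximizer with probability $1/(1+\delta B)$, and otherwise halts immediately.

On admissible episodes, $U-f$ lies in an interval of length $1+B+Bb(f)$. The maximizer's true performance is therefore at least $\phi-(1+\delta B)b(f)-\delta(1+B)$. Hence the final strategy satisfies

$$\hat S[U-f]\ge\phi-b(f)-\delta(1+2B).\tag{4}$$

Let $\zeta$ be the $Q$-probability of an inadmissible record. Modify a policy for $Q$ so that it halts in place of deleted actions. This costs at most $\zeta$ in explicit reward and increases no loss. Applying Lemma 5 to this policy in the model, and then the minimax theorem, gives

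$$\phi\ge V_q-\zeta-(1+M)\delta-\xi-e^{-M}.\tag{5}$$

To bound $\mathbb E\zeta$, add a fresh draw from $Q$ to the $K$ kept demonstrations. Among their $K+1$ records, call $\tau_i$ *exceptional* if some $f_i\in\mathcal L$ has

$$f_i(\tau_i)>B\Big(1+\frac1n\sum_{j\ne i}f_i(\tau_j)\Big).$$

If the fresh record is inadmissible, it is exceptional.

For a set $T$ of exceptional indices, let $f_T=\sum_{i\in T}f_i/f_i(\tau_i)$. Its coefficients sum to at most $(n+1)/B\le1$, so $f_T\in\mathcal L$. It is at least $1$ on the records indexed by $T$, and at most $n\cdot n/B=1/2$ on the others. So the exceptional records are $1/4$-shattered with thresholds $3/4$, and there are at most $d(1/4)$ of them.

Given $K$, the records are exchangeable. Since $\mathbb E[1/(K+1)]\le1/(qn)$,

$$\mathbb E\zeta\le\min\{1,d(1/4)/(qn)\}\le16\rho^2.$$

Combine this with (4) and (5), using $2+M+2B\le7Mn^2$. □

***Proof of Theorem 9.*** Given $m>p$ records, there is a nonzero $w\in\mathbb R^m$ with $\sum_iw_if(\tau_i)=0$ for all $f\in\mathcal L$. Suppose the records are $\gamma$-shattered. After changing the sign of $w$ if necessary, $\sum_iw_it_i\ge0$. Taking $T=\{i:w_i>0\}$ gives $\sum_iw_if_T(\tau_i)\ge\gamma\|w\|_1>0$, a contradiction. □

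The last two proofs use the following observation. Fix witnesses $f_T$ for a $\gamma$-shattered set of size $m$. Witnesses for any two different sets $T$ can be named $f,f'$ so that some shattered record $\tau$ has

$$f(\tau)\le1,\qquad f'(\tau)\ge f(\tau)+2\gamma.\tag{6}$$

Any encoding of the witnesses that distinguishes such pairs must take at least $2^m$ values.

***Proof of Theorem 10.*** Let $\eta=\gamma/8$ and $L=1+\lfloor\log_2H\rfloor$. The shattered records contain at most $mH$ labels. By (F3), the functions $f\wedge1$ on these labels can be partitioned into at most $\exp(Cd\log^2(2mH/\gamma))$ cells of supremum diameter at most $\eta$. Since $\mathcal L$ is a cone, we can encode $f$ by the cells of $(2^{\ell-1}f)\wedge1$ for $0\le\ell<L$.

Suppose $f,f'$ have the same encoding and $f(\tau)\le1$. For each label $z$ in $\tau$, choose the largest $\ell<L$ with $2^\ell f(z)\le1$. Then $2^{-\ell}\le2f(z)+2/H$. Also $2^{\ell-1}f(z)+\eta<1$, so neither function is truncated at this coordinate. Therefore

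$$f'(z)\le f(z)+2\eta\,2^{-\ell}\le f(z)+4\eta\,(f(z)+1/H).$$

Summing gives $f'(\tau)\le f(\tau)+8\eta=f(\tau)+\gamma$, which rules out (6). Hence $m\le CLd\log^2(2mH/\gamma)$, and solving for $m$ proves the theorem. □

***Proof of Theorem 12.***

*Lower bound.* Take $s$ triples as in Definition 11, and let $b=\lceil\log_2(2s)\rceil$. Retain at least $s/b$ of them whose layers are congruent modulo $b$. Let $\tau_i$ repeat $z_i$ exactly $2^{\ell_i}\le H$ times, and put

$$f_T=\sum_{i\in T}2^{-\ell_i}\mathbf 1_{h_i}.$$

If $j\in T$, then $f_T(\tau_j)\ge1$. If $j\notin T$, a term $i$ contributes only when $\ell_j<\ell_i$, and then contributes at most $2^{-b}$. Thus $f_T(\tau_j)\le s2^{-b}\le1/2$. The retained records are $1/4$-shattered with thresholds $3/4$. If $s_H=\infty$, apply this argument to arbitrarily large finite $s$.

*Upper bound.* Fix $m$ shattered records and their $2^m$ witnesses. The records have finite length and $s_H$ is nondecreasing in $H$, so we may assume $H<\infty$. Put $\eta=\gamma/100$.

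**Step 1: a sampling distribution for each record.** Fix a shattered record $\tau=(z_1,\dots,z_r)$. Let $N(h)$ count its steps in $h$, and let $w_t=\min\{N(h):z_t\in h\}$, with $w_t=\infty$ if no hazard contains $z_t$. Every loss satisfies $f(z_t)\le f(\tau)/w_t$. We claim that

$$\sum_t1/w_t\le2s.\tag{7}$$

For each $\ell<L$, cover the steps having $2^\ell\le w_t<2^{\ell+1}$ by a minimal collection of hazards having $2^\ell\le N(h)<2^{\ell+1}$. By minimality, each chosen hazard contains one of these steps that lies in no other chosen hazard of that layer. This step also lies in no chosen hazard of a lower layer, since $w_t\ge2^\ell$.

These choices give triples as in Definition 11, so at most $s$ hazards are chosen in total. A hazard in layer $\ell$ covers fewer than $2^{\ell+1}$ steps of that layer, each contributing at most $2^{-\ell}$ to the sum. This proves (7).

There is consequently a probability vector $\mu$ on the steps with

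$$\mu_t\ge\frac1{4sw_t}+\frac1{2H}.$$

For $t\sim\mu$, the variable $f(z_t)/\mu_t$ has mean $f(\tau)$ and lies in $[0,4sf(\tau)]$. Let $R=\lceil8s^2(m+2)/\eta^2\rceil$. Hoeffding's inequality and a union bound give a list of $R$ steps for which

$$\Big|\frac1R\sum_{t\text{ in the list}}\frac{f(z_t)}{\mu_t}-f(\tau)\Big|\le\eta f(\tau)\quad\text{for all }2^m\text{ witnesses}.\tag{8}$$

Fix such a list for each shattered record.

**Step 2: a small set of coordinates.** Take a listed step $t$ of a record $\tau$, and a witness $f$ with $f(\tau)\le1$. Let $\ell$ be the least nonnegative integer satisfying

$$2^{-\ell}\le\max\{2f(z_t),4\mu_t\}.\tag{9}$$

Since $4\mu_t\ge2/H$, we have $\ell<L$. We also have $2^\ell f(z_t)\le1$, by minimality if $\ell>0$ and by $f(\tau)\le1$ if $\ell=0$.

The right side of (9) lies in $[4\mu_t,8s\mu_t]$. As $f$ varies, $\ell$ therefore takes at most $2+\log_2(2s)\le3s$ values. Let $W$ be the set of all resulting pairs $(z_t,\ell)$. Then $|W|\le3smR$, a bound independent of $H$.

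**Step 3: the encoding.** Let $\mathcal F$ consist of the finite unions of sets $h\times\{j,\dots,L-1\}$, with $h\in\mathcal H$ and $0\le j<L$. If $\mathcal F$ shatters some pairs $(z_i,\ell_i)$ in the VC sense, each pair is isolated by a union, and hence by one generating set. The hazard $h_i$ of that set contains $z_i$ and excludes every other $z_j$ with $\ell_j\ge\ell_i$. So $\mathcal F$ has VC dimension at most $s$. By Sauer's lemma it has at most $(|W|+1)^s$ traces on $W$.

For $f=\sum_h\lambda_h\mathbf 1_h$, draw independent exponential variables $E_h$ with rates $\lambda_h>0$, and set

$$F=\{(z,\ell):0\le\ell<L,\ E_h\le2^\ell\text{ for some }h\ni z\}\in\mathcal F.$$

Then $\Pr((z,\ell)\in F)=1-e^{-2^\ell f(z)}$. Let $J=\lceil2\eta^{-2}\log(4|W|)\rceil$. By Hoeffding's inequality, some $J$ members of $\mathcal F$ have average indicator within $\eta/2$ of this probability throughout $W$. Encode $f$ by their traces on $W$. There are at most $(|W|+1)^{sJ}$ encodings.

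**Step 4: the encoding separates witnesses.** Suppose $f,f'$ have the same encoding and $f(\tau)\le1$. For a listed step $t$ of $\tau$, take $\ell$ from (9). Since $2^\ell f(z_t)\le1$,

$$e^{-2^\ell f'(z_t)}\ge e^{-2^\ell f(z_t)}-\eta\ge(1-e\eta)\,e^{-2^\ell f(z_t)}.$$

For $\eta\le1/100$ we have $-\log(1-e\eta)\le3\eta$. With (9), this gives

$$f'(z_t)\le f(z_t)+3\eta\,2^{-\ell}\le(1+6\eta)f(z_t)+12\eta\mu_t.$$

Divide by $\mu_t$, average over the list, and apply (8):

$$(1-\eta)f'(\tau)\le(1+6\eta)(1+\eta)f(\tau)+12\eta.$$

Thus $f'(\tau)\le f(\tau)+22\eta$, which rules out (6). It follows that $2^m\le(|W|+1)^{sJ}$, so $m\le Cs\gamma^{-2}\log^2(2sm/\gamma)$. Solving for $m$ gives the stated bound on $d(\gamma)$.

*Number of demonstrations.* By Theorem 6, it suffices that $\rho\le\varepsilon'$, where $\varepsilon'=c\varepsilon/\log^{5/2}(1/\varepsilon)$. The upper bound on $d(\gamma)$, applied for $\gamma>\varepsilon'$, ensures this once

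$$qn\ge Cs\log^2(2s/\varepsilon')/\varepsilon'^2.$$

Conversely, by Theorem 7, shortfall $\varepsilon$ requires $\rho\le C\varepsilon\sqrt{\log(1/\varepsilon)}$. For small $\varepsilon$ this is below $1/4$, so the definition of $\rho$ forces

$$qn\ge\frac{d(1/4)}{16\rho^2}\ge\frac{cs}{\varepsilon^2\log(2s)\log(1/\varepsilon)}.\qquad\square$$
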